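\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}\def\NN{\mathbb{N}}\def\VV{\mathbb{V}}
\def\cA{\mathcal{A}}\def\cD{\mathcal{D}}\def\cM{\mathcal{M}}
\def\Id{\mathrm{Id}}\def\op{\mathrm{op}}\def\HS{\mathrm{HS}}
\def\TV{d_{\mathrm{TV}}}\def\LP{\rho_{\mathrm{LP}}}\def\eps{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bfseries Large deviations for projections of $p$-radial distributions\\ onto random subspaces of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

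\begin{abstract}\noindent
We project a $p$-radial distribution on $\RR^n$, $p\in[1,\infty)\setminus\{2\}$, by means of a uniform random $k$-frame. Large deviation principles (LDPs) for the resulting random probability measure are known for fixed $k$ in the weak topology. We prove an LDP at speed $n$, in Freidlin--Wentzell form, in which $k=k_n$ may grow. It holds for every radial law, in total variation if $k_n=o(n^{3/4})$ and in max-sliced total variation if $k_n=o(n)$. If the normalized radius converges in probability to a positive constant, both growth conditions are necessary, whatever the rate function. For $k_n\sim\lambda n$, $0<\lambda<1$, and radii converging in law to a positive limit, we determine the exponential rate of the probability that some marginal of fixed dimension of the projection is close to a prescribed law.\\[2mm]
{\bf Keywords}. Growing dimension, large deviation principle, $\ell_p^n$-ball, random projection, Stiefel manifold, total variation\\
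{\bf MSC:} 52A23, 60F10
\end{abstract}

\section{Introduction}

By Klartag's central limit theorem \cite{Kl}, most low-dimensional marginals of a high-dimensional isotropic convex body are nearly Gaussian. This holds in total variation, and the dimension of the marginals may grow with that of the body. The individual features of a body show up in atypical events, whose study by large deviations techniques began with Gantert, Kim and Ramanan \cite{GKR}.

The best understood examples are the balls $\mathbb{B}_p^n:=\{x\in\RR^n:\|x\|_p\le1\}$, and the question we consider for them is the following. Let $V_{n,k}$ be uniformly distributed on the Stiefel manifold
\[
\VV_{n,k}:=\{V\in\RR^{k\times n}:VV^T=\Id\}.
\]
For a random vector $X^{(n)}$ in $\RR^n$ and a fixed $V\in\VV_{n,k}$, let $\mu_{VX^{(n)}}$ be the law of $VX^{(n)}$. Then $\mu_{V_{n,k}X^{(n)}}$ is a random element of the space $\cM_1(\RR^k)$ of probability measures on $\RR^k$, and one asks how likely it is to be close to a given measure. Johnston, Kabluchko and Prochno \cite{JKP} answered this by a large deviation principle (LDP) for the cube and $k=1$. Kabluchko and Prochno \cite{KP} treated product measures and the uniform distribution on $\mathbb{B}_p^n$ for every fixed $k$. Kaufmann, Sambale and Th\"ale \cite{KST} extended the latter result to the $p$-radial distributions of Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}, under assumptions which make the normalized radius converge to a constant. All these results keep $k$ fixed and use the weak topology.

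We determine how fast $k=k_n$ may grow in the main theorem of \cite{KST}, for the same exponents $p\in[1,\infty)\setminus\{2\}$. Since the state space then changes with $n$, we use the Freidlin--Wentzell formulation of an LDP, always at speed $n$. We show that the LDP holds in total variation, with a log-determinant rate function and without any condition on the radius, as long as $k_n=o(n^{3/4})$. In the setting of \cite{KST} this is optimal: otherwise the LDP fails for every rate function, already in the L\'evy--Prokhorov metric. If measures are compared only through their marginals of a fixed dimension, the corresponding condition is $k_n=o(n)$. For $k_n\sim\lambda n$, $0<\lambda<1$, and convergent radii, we find the function which replaces the log-determinant as the cost of the existence of a prescribed marginal.

Subspaces of growing dimension also appear in \cite{APT,KLR,LRX}. Those papers study the projected \emph{point}, for instance its norm or the empirical measure of its coordinates. The LDP in \cite{KS} concerns the projected \emph{set} in fixed dimension. We are not aware of an earlier LDP for the projected \emph{distribution} in growing dimension.

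The idea that deviations are caused by a few long columns of $V_{n,k}$ comes from \cite{JKP,KP}. The proofs there and in \cite{KST} rely on compactness in $\cM_1(\RR^k)$, which we replace by estimates with constants independent of $k$. The main one is a total variation bound in terms of the fourth cumulant tensor. Its proof combines Nummelin splitting, as used by Bally and Caramellino \cite{BC}, with a kernel in the spirit of Fathi's higher-order Stein kernels \cite{Fa}. For related fourth-order estimates when $k=1$, see Klartag and Sodin \cite{KlS}.

Section \ref{sec:Prelim} collects notation and known facts, Section \ref{sec:Main} states the results, and Section \ref{sec:Proofs} proves them.

\section{Preliminaries}\label{sec:Prelim}

Throughout, $p\in[1,\infty)\setminus\{2\}$ is fixed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, $\cD(X)$ for the law of $X$, and $N_k$ for a standard Gaussian vector in $\RR^k$ independent of everything else.

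Let $Z_1,Z_2,\dots$ be i.i.d.\ with density $f_p(x)\propto e^{-|x|^p/p}$ and variance $\sigma^2=p^{2/p}\Gamma(3/p)/\Gamma(1/p)$, and put $Z^{(n)}=(Z_1,\dots,Z_n)$. The vector $\Theta_n:=Z^{(n)}/\|Z^{(n)}\|_p$ follows the cone measure of $\mathbb{B}_p^n$ and is independent of $\|Z^{(n)}\|_p$, see \cite{SZ}. We consider all $p$-radial random vectors
\begin{equation}\label{eq:X}
X^{(n)}=n^{1/p}R_n\Theta_n,\qquad R_n>0\text{ independent of }\Theta_n,
\end{equation}
and call $R_n$ the normalized radius. The distributions of \cite{BGMN} are the laws of $Z^{(n)}/(\|Z^{(n)}\|_p^p+W_n)^{1/p}$, where $W_n\ge0$ is independent of $Z^{(n)}$. After multiplication by $n^{\kappa/p}$ they have the form \eqref{eq:X} with
\begin{equation}\label{eq:RW}
R_n^p=\frac{n^{\kappa-1}\|Z^{(n)}\|_p^p}{\|Z^{(n)}\|_p^p+W_n}.
\end{equation}

Let $\cA_k$ be the set of matrices $A$ with $k$ rows, finitely or countably many columns $a_j$, and $\|A\|_\op\le1$. For $A\in\cA_k$ and a random variable $R>0$ independent of $(Z_j)$ and $N_k$, put
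\[
Y_A:=\sum_ja_jZ_j+\sigma(\Id-AA^T)^{1/2}N_k,\qquad \nu_{R,A}:=\cD(RY_A),\qquad L(A):=-\frac12\log\det(\Id-AA^T).
\]
We set $L(A)=\infty$ whenever $\|A\|_\op\ge1$. Our rate functions are
\begin{equation}\label{eq:I}
I_{k,R}(\nu):=\inf\{L(A):A\in\cA_k,\ \nu_{R,A}=\nu\},\qquad \inf\emptyset:=\infty.
\end{equation}
For constant $R$, the measure $\nu_{R,A}$ determines $AA^T$ by \cite{KP}, so the infimum is redundant and \eqref{eq:I} is the rate function of \cite{KST}.

On $\cM_1(\RR^k)$ we use the L\'evy--Prokhorov metric $\LP$, the total variation metric $\TV(\mu,\nu):=\sup_B|\mu(B)-\nu(B)|$ and, for $\ell\le k$, the max-sliced total variation metric
\[
d_\ell(\mu,\nu):=\sup_{U\in\VV_{k,\ell}}\TV(\mu\circ U^{-1},\nu\circ U^{-1}).
\]
They satisfy $\LP\le\TV$ and $d_1\le d_\ell\le\TV$.

Let $\xi_n$ be random elements of $\cM_1(\RR^{k_n})$, let $d$ be one of these metrics, and let $I_n:\cM_1(\RR^{k_n})\to[0,\infty]$. We say that $(\xi_n)$ satisfies a \emph{uniform LDP} in $d$ with speed $n$ and rate functions $I_n$ if, for all $\eps,\delta,s_0>0$ and all $n\ge n_0(\eps,\delta,s_0)$,
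\begin{align}
\PP\big(d(\xi_n,\nu)<\eps\big)&\ge e^{-n(I_n(\nu)+\delta)}&&\text{for all $\nu$ with }I_n(\nu)\le s_0,\tag{L}\label{L}\\
\PP\big(d(\xi_n,\{I_n\le s\})\ge\eps\big)&\le e^{-n(s-\delta)}&&\text{for all }s\in[0,s_0].\tag{U}\label{U}
\end{align}
If the space and the rate function do not depend on $n$ and the level sets are compact, this is equivalent to the usual LDP \cite[Chapter 3, \S3]{FW}. To avoid questions of measurability, upper bounds refer to outer and lower bounds to inner probability.

For a set $J$ of column indices, $A_J$ denotes the corresponding submatrix of $A$, and $[m]:=\{1,\dots,m\}$. We need two classical properties of $V_{n,k}$. The first follows from concentration on $SO(n)$ \cite[Theorem 5.17]{Me}. For the second see \cite[Section 2.4]{KP} and \cite{GN}.

\begin{proposition}\label{prop:conc}
There is an absolute constant $c_0>0$ such that, for $1\le k<n$, every closed $\mathcal G\subseteq\VV_{n,k}$ with $\PP(V_{n,k}\in\mathcal G)\ge1/2$ and every $r>0$,
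\[
\PP\big(\mathrm{dist}_\HS(V_{n,k},\mathcal G)>r\big)\le2e^{-c_0nr^2}.
\]
\end{proposition}

\begin{proposition}\label{prop:dens}
Let $n>k+m+1$ and $V=V_{n,k}$. Then $V_{[m]}$ has a density on $\RR^{k\times m}$ proportional to $e^{-(n-k-m-1)L(A)}$. If $k\ge m$, then $V_{[m]}^TV_{[m]}$ has a density proportional to
\[
\det(B)^{(k-m-1)/2}\det(\Id-B)^{(n-k-m-1)/2}
\]
on the symmetric $m\times m$ matrices with $0\prec B\prec\Id$.
\end{proposition}

\section{Main Results}\label{sec:Main}

Our first theorem gives the exact range of dimensions for the LDP.

\begin{theorem}\label{thm:TV}
Fix $p\in[1,\infty)$, $p\ne2$. Let $X^{(n)}$ be as in \eqref{eq:X} and $1\le k_n<n$.
\begin{itemize}
\item[(i)] If $k_n=o(n^{3/4})$, then $\mu_{V_{n,k_n}X^{(n)}}$ satisfies a uniform LDP in $\TV$, and hence in $\LP$, with speed $n$ and rate functions $I_{k_n,R_n}$. The radii $R_n$ are arbitrary.
\item[(ii)] Suppose that $\limsup k_n/n^{3/4}>0$ and that $R_n$ converges in probability to a constant in $(0,\infty)$. Then $\mu_{V_{n,k_n}X^{(n)}}$ satisfies no uniform LDP with speed $n$ in $\LP$ or in $\TV$, for any choice of rate functions.
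\end{itemize}
\end{theorem}

If $\sqrt{k_n}(R_n-r)\to0$ in probability for a constant $r>0$, then Lemma \ref{lem:radial} below allows us to replace $I_{k_n,R_n}$ by $I_{k_n,r}$ in (i). This covers the cone measure and the uniform distribution, both with $r=1$.

Ordinary LDPs follow for functionals. For example, in the two cases just mentioned and for $k_n\to\infty$ with $k_n=o(n^{3/4})$, the total variation distance of $\mu_{V_{n,k_n}X^{(n)}}$ from $\cD(\sigma N_{k_n})$ satisfies an LDP on $[0,1]$. Its rate function is the lower semicontinuous envelope of
\[
t\mapsto\inf\{L(A):k\in\NN,\ A\in\cA_k,\ \TV(\cD(Y_A),\cD(\sigma N_k))=t\}.
\]
Indeed, \eqref{U} gives the upper bound, and \eqref{L} gives the lower bound because appending zero rows to $A$ changes neither $L(A)$ nor this distance.

For fixed $k$ we obtain the following.

\begin{corollary}\label{cor:fixed}
Fix $p\in[1,\infty)$, $p\ne2$, and $k\in\NN$. Let $X^{(n)}$ be as in \eqref{eq:X}, where $R_n$ converges in distribution to a random variable $R$ with values in $(0,\infty)$. Then $\mu_{V_{n,k}X^{(n)}}$ satisfies an LDP on $(\cM_1(\RR^k),\TV)$ with speed $n$ and good rate function $I_{k,R}$.
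\end{corollary}

By \eqref{eq:RW}, the case $R=(1+\alpha)^{-1/p}$ contains \cite[Theorem 3.1]{KST}, where $\kappa=1$ and $W_n/n\to\alpha$. The case $R=\beta^{-1/p}$ contains \cite[Theorem 3.2]{KST}, where $\kappa>1$ and $W_n/n^\kappa\to\beta$. Thus both results hold in total variation, the limits $\alpha$ and $\beta$ may be random, and the uniform integrability assumed in the second is unnecessary.

In the max-sliced metrics, the same rate functions remain valid in a larger range.

\begin{theorem}\label{thm:sliced}
Fix $p\in[1,\infty)$, $p\ne2$, and $\ell\in\NN$. Let $X^{(n)}$ be as in \eqref{eq:X} and $\ell\le k_n<n$.
\begin{itemize}
\item[(i)] If $k_n=o(n)$, then $\mu_{V_{n,k_n}X^{(n)}}$ satisfies a uniform LDP in $d_\ell$ with speed $n$ and rate functions $I_{k_n,R_n}$.
\item[(ii)] If $\limsup k_n/n>0$ and $R_n$ converges in probability to a constant in $(0,\infty)$, then it satisfies no uniform LDP with speed $n$ in $d_\ell$, for any choice of rate functions.
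\end{itemize}
\end{theorem}

When $k_n$ is proportional to $n$, a typical projection already has non-Gaussian marginals in some directions. As in projection pursuit (compare \cite{BKN}), it is then natural to ask which laws occur as a marginal in \emph{some} direction. For $\lambda\in(0,1)$ and $A\in\cA_\ell$ put
\[
h_\lambda(x):=\frac\lambda2\log\frac\lambda x+\frac{1-\lambda}2\log\frac{1-\lambda}{1-x},\qquad L_\lambda(A):=\sum_{i=1}^\ell h_\lambda(\max\{x_i,\lambda\}),
\]
where $x_1,\dots,x_\ell$ are the eigenvalues of $AA^T$. Let $L_0:=L$, and define $I^\lambda_{\ell,R}$ as in \eqref{eq:I} with $L_\lambda$ in place of $L$.

\begin{theorem}\label{thm:prop}
Fix $p\in[1,\infty)$, $p\neq2$, and $\ell\in\NN$. Let $k_n/n\to\lambda\in(0,1)$, and let $X^{(n)}$ and $R$ be as in Corollary \ref{cor:fixed}. For $\mathcal E\subseteq\cM_1(\RR^\ell)$ put
\[
P_n(\mathcal E):=\PP\big(\mu_{UV_{n,k_n}X^{(n)}}\in\mathcal E\text{ for some }U\in\VV_{k_n,\ell}\big).
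\]
In the total variation topology, $I^\lambda_{\ell,R}$ has compact level sets and
\[
-\inf_{\mathcal E^\circ}I^\lambda_{\ell,R}\le\liminf_{n\to\infty}\frac1n\log P_n(\mathcal E)\le\limsup_{n\to\infty}\frac1n\log P_n(\mathcal E)\le-\inf_{\overline{\mathcal E}}I^\lambda_{\ell,R}.
\]
\end{theorem}

The function $L_\lambda$ vanishes on $\{\|A\|_\op^2\le\lambda\}$ and tends to the log-determinant $L$ as $\lambda\downarrow0$.

\section{Proofs}\label{sec:Proofs}

We first approximate $\mu_{VX^{(n)}}$ for a deterministic $V$, and then estimate the relevant probabilities for $V_{n,k}$. Constants $C$ depend only on $p$ unless stated otherwise. We write $v_j$ for the columns of $V$, $Z$ for $Z^{(n)}$, and $\TV(X,Y)$ for $\TV(\cD(X),\cD(Y))$. With $\|\cdot\|_4$ denoting the entrywise $\ell_4$-norm, put
\[
Q(A):=\Big\|\sum_ja_j^{\otimes4}\Big\|_\HS=\Big(\sum_{i,j}\langle a_i,a_j\rangle^4\Big)^{1/2}=\|A^TA\|_4^2.
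\]
Neither $Q$ nor $L$ increases when columns are deleted, and
\begin{equation}\label{eq:elem}
\begin{gathered}
Q(MA)\le\|M\|_\op^4Q(A),\qquad Q(A)\le\sum_j|a_j|^4,\\
\|A\|_\HS^2\le2L(A),\qquad\|(\Id-AA^T)^{-1}\|_\op\le e^{2L(A)}.
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:longest}
Q(A_{J^c})\le\|A\|_\HS^4/m\qquad\text{if $J$ indexes the $m$ longest columns of $A$.}
\end{equation}
The gradient $(\Id-AA^T)^{-1}A$ of $L$ has Hilbert--Schmidt norm at most $e^{2L(A)}\sqrt{2L(A)}$. Hence for $s,\delta>0$ there is $\eps'>0$, independent of the size of the matrices, such that
\begin{equation}\label{eq:contL}
L(A)\le s,\quad\|H\|_\HS<\eps'\quad\Longrightarrow\quad L(A+H)\le L(A)+\delta.
\end{equation}

\begin{lemma}\label{lem:four}
For all $k\in\NN$ and $A\in\cA_k$ we have $\TV(Y_A,\sigma N_k)\le CQ(A)$.
\end{lemma}

\begin{proof}
In Steps 1--4 we assume that $A=V\in\VV_{n,k}$, so that $Y_V=VZ$.

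\emph{Step 1: splitting.} Let $\varphi$ be the density of $\sigma N_1$, and let $q$ be the probability density proportional to $(1-x^2)_+^8$. The functions $(q^{(i)})^2/q$, $i\le4$, are bounded on $(-1,1)$. Choose $\eta\in(0,1/2]$ with $2\eta q\le\min\{f_p,\varphi\}$ and define the probability densities
\[
\pi_t:=\frac{(1-t)f_p+t\varphi-\eta q}{1-\eta}\ \ge\ \frac12\min\{t,1-t\}(f_p+\varphi),\qquad t\in[0,1].
\]
The function $K(x):=\frac16\int_x^\infty(y-x)^3(\pi_1-\pi_0)(y)\dint y$ satisfies $K^{(4)}=\pi_1-\pi_0$. It is even, because $\pi_1-\pi_0$ is even and orthogonal to the polynomials of degree at most $3$. For $x,u\ge0$ we have $f_p(x+u)\le f_p(x)e^{-u^p/p}$, and similarly for $\varphi$. Therefore $|K^{(i)}|\le C(f_p+\varphi)$ for $0\le i\le3$, and
\begin{equation}\label{eq:K}
\int\frac{K^2}{\pi_t}\le\frac C{\min\{t,1-t\}}.
\end{equation}
Let $S\subseteq[n]$ contain each index independently with probability $\eta$. Independently of $S$ and of each other, let $\omega_j$ have density $q$ and $\xi_j^t$ have density $\pi_t$. Then
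\[
Y^t:=\sum_{j\in S}v_j\omega_j+\sum_{j\notin S}v_j\xi_j^t
\]
has the law of $VZ$ for $t=0$ and that of $\sigma N_k$ for $t=1$. Call $S$ good if $V_SV_S^T\succeq\frac\eta2\Id$.

\emph{Step 2: bad sets are rare.} If $S$ is not good, then $M:=\sum_j(\mathbf 1_{\{j\in S\}}-\eta)v_jv_j^T$ has an eigenvalue below $-\eta/2$. The noncommutative Khintchine inequality \cite{LP} states that $\EE\tr(\sum_j\epsilon_jB_j)^6\le C\tr(\sum_jB_j^2)^3$ for symmetric matrices $B_j$ and independent uniform signs $\epsilon_j$. Together with symmetrization it gives
\[
\EE\tr M^6\le C\tr\Big(\sum_j|v_j|^2v_jv_j^T\Big)^3\le C\sum_j|v_j|^8\le CQ(V)^2.
\]
For the middle inequality, apply Jensen's inequality with the probability weights $(\langle e,v_j\rangle^2)_j$ for each vector $e$ of an orthonormal eigenbasis of $\sum_j|v_j|^2v_jv_j^T$, and sum over $e$. Thus $\PP(S\text{ is not good})\le\min\{1,CQ(V)^2\}\le C^{1/2}Q(V)$.

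\emph{Step 3: smoothing.} Fix a good $S$ and $g\in C_c^\infty(\RR^k)$ with $|g|\le1$. Put $F(y):=\EE g(y+V_S\omega)$, where $\omega=(\omega_j)_{j\in S}$. We claim that
\begin{equation}\label{eq:smooth}
\sup_{y\in\RR^k}\|\nabla^4F(y)\|_\HS\le C.
\end{equation}
Fix $y$ and let $g_y(u):=g(y+V_Su)$. For a multi-index $\alpha$ of degree $4$, integration by parts yields $\EE\,\partial^\alpha g_y(\omega)=\EE[g_y(\omega)\Psi_\alpha]$, where $\Psi_\alpha:=\prod_{j}q^{(\alpha_j)}(\omega_j)/q(\omega_j)$. We have $\EE\Psi_\alpha^2\le C$. Factors with $\alpha_j\ge1$ are centred, so $\Psi_\alpha$ and $\Psi_\beta$ are orthogonal unless $\alpha$ and $\beta$ have the same support. At most three multi-indices of degree $4$ share a support, so the $\Psi_\alpha$ split into three orthogonal families. Bessel's inequality gives
\[
\|\EE\nabla^4g_y(\omega)\|_\HS^2\le24\sum_\alpha\big(\EE[g_y(\omega)\Psi_\alpha]\big)^2\le C.
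\]
Since $\EE\nabla^4g_y(\omega)=(V_S^T)^{\otimes4}\nabla^4F(y)$ has norm at least $(\eta/2)^2\|\nabla^4F(y)\|_\HS$, this proves \eqref{eq:smooth}.

\emph{Step 4: interpolation.} Keep $S$ fixed, and put $w_j:=K(\xi_j^t)/\pi_t(\xi_j^t)$ and $\Xi^t:=\sum_{j\notin S}v_j\xi_j^t$. Differentiating the product density in $t$ and integrating by parts four times in each variable, we obtain
\[
\frac{\mathrm d}{\mathrm dt}\EE F(\Xi^t)=\EE\Big\langle\sum_{j\notin S}w_jv_j^{\otimes4},\nabla^4F(\Xi^t)\Big\rangle,\qquad0<t<1.
\]
Moreover,
\[
\EE\Big\|\sum_{j\notin S}w_jv_j^{\otimes4}\Big\|_\HS^2=\sum_{i,j\notin S}\EE[w_iw_j]\langle v_i,v_j\rangle^4\le Q(V)^2\int\frac{K^2}{\pi_t}.
\]
By \eqref{eq:K} and \eqref{eq:smooth}, the derivative is at most $CQ(V)\min\{t,1-t\}^{-1/2}$ in absolute value. Integration gives $|\EE[g(Y^1)-g(Y^0)\mid S]|\le CQ(V)$ for every good $S$. With Step 2, this proves the lemma for $A=V$.

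\emph{Step 5: general $A$.} Let $B_m:=(\Id-A_{[m]}A_{[m]}^T)^{1/2}$, and let $V^{(m)}$ consist of $A_{[m]}$ followed by $m$ copies of $m^{-1/2}B_m$. This is a Stiefel matrix with $Q(V^{(m)})\le Q(A)+k/m$. By the central limit theorem, $Y_{V^{(m)}}\to Y_A$ in distribution as $m\to\infty$. It remains to use the lower semicontinuity of $\TV$ under weak convergence.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $A\in\cA_k$.
\begin{itemize}
\item[(a)] If $L(A_J)<\infty$, then $\TV(Y_A,Y_{A_J})\le Ce^{4L(A_J)}Q(A_{J^c})$.
\item[(b)] If $A'$ has the same size as $A$ and $L(A),L(A')\le s$, then $\TV(Y_A,Y_{A'})\le C_s\|A-A'\|_\HS$, where $C_s$ depends only on $p$ and $s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\Sigma:=\Id-A_JA_J^T$ and $B:=\Sigma^{-1/2}A_{J^c}\in\cA_k$. In law, $Y_A$ and $Y_{A_J}$ arise by adding an independent copy of $\sum_{j\in J}a_jZ_j$ to $\Sigma^{1/2}Y_B$ and to $\sigma\Sigma^{1/2}N_k$, respectively. Now apply Lemma \ref{lem:four} to $B$ and use \eqref{eq:elem}.

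(b) Given $(Z_j)$, both vectors are Gaussian with covariance matrices between $\sigma^2e^{-2s}\Id$ and $\sigma^2\Id$. By the formula for the relative entropy of two Gaussian laws and Pinsker's inequality, their conditional distance is at most $C_s(|\sum_j(a_j-a_j')Z_j|+\|AA^T-A'A'^T\|_\HS)$. Taking expectations gives the claim.
\end{proof}

Next we pass from the cone measure to the product measure.

\begin{lemma}\label{lem:radial}
For all $V\in\VV_{n,k}$ and $t\in\RR$,
\[
\TV(e^tVZ,VZ)\le C\sqrt k\,|t|\qquad\text{and}\qquad\TV(\mu_{VX^{(n)}},\nu_{R_n,V})\le C\sqrt{k/n}.
\]
\end{lemma}

\begin{proof}
Let $\psi:=(\mathrm{sgn}(Z_i)|Z_i|^{p-1})_{i\le n}$. For an $n\times n$ matrix $M$ and a locally Lipschitz function $F$ with polynomially bounded gradient, integration by parts gives
\begin{equation}\label{eq:ibp}
\EE\langle\nabla F(Z),MZ\rangle=\EE\big[F(Z)(\langle\psi,MZ\rangle-\tr M)\big].
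\end{equation}
Put $P:=V^TV$ and
\[
D:=\langle\psi,PZ\rangle-k=\sum_iP_{ii}(|Z_i|^p-1)+\sum_{i<j}P_{ij}(\psi_iZ_j+\psi_jZ_i).
\]
The summands are orthogonal, so $\EE D^2\le C\|P\|_\HS^2=Ck$. Since $VP=V$, \eqref{eq:ibp} with $M=P$ shows that $\frac{\mathrm d}{\mathrm dt}\EE g(e^tVZ)=\EE[g(e^tVZ)D]$ for $g\in C_c^\infty(\RR^k)$. This proves the first bound.

For the second, we show that $VZ$ is almost independent of $T:=(\|Z\|_p^p-n)/\sqrt{pn}$, which has mean $0$ and variance $1$. Let $g\in C_c^\infty(\RR^k\times\RR)$ with $|g|\le1$, and let $\chi$ be the bounded solution of Stein's equation
\[
\partial_x\chi(y,x)-x\chi(y,x)=g(y,x)-\EE g(y,N_1).
\]
By \cite[Lemma 2.4]{CGS}, $|\chi|\le3$, $|\partial_x\chi|\le4$, and $\nabla_y\chi$ is bounded. Apply \eqref{eq:ibp} to $F=\chi(VZ,T)$ and $M=\Id-P$. Here $VM=0$, $\nabla T=\sqrt{p/n}\,\psi$, and $\langle\psi,MZ\rangle=n-k+\sqrt{pn}\,T-D$. After division by $\sqrt{pn}$ and rearranging, we get
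\[
\EE[\partial_x\chi-T\chi]=\EE\Big[\partial_x\chi\cdot\frac{k-\sqrt{pn}\,T+D}n\Big]-\frac{\EE[\chi D]}{\sqrt{pn}},
\]
with $\chi$ evaluated at $(VZ,T)$. Hence $\TV((VZ,T),(VZ,N_1))\le C\sqrt{k/n}$. The same bound then holds for $\TV(T,N_1)$. So if $T'$ is an independent copy of $T$, we have $\TV((VZ,T),(VZ,T'))\le C\sqrt{k/n}$.

Now $n^{1/p}V\Theta_n=e^\tau VZ$, where $\tau=-\frac1p\log(\|Z\|_p^p/n)$ is a function of $T$. As $\|Z\|_p^p/n$ is gamma distributed with mean $1$ and shape $n/p$, we have $\EE|\tau|\le C/\sqrt n$. Replacing $T$ by $T'$ and using the first bound, we obtain $\TV(n^{1/p}V\Theta_n,VZ)\le C\sqrt{k/n}$. Multiplication by an independent $R_n$ does not increase the distance.
\end{proof}

Lemmas \ref{lem:trunc}(a) and \ref{lem:radial} show that, for $V\in\VV_{n,k}$ and $J\subseteq[n]$ with $L(V_J)<\infty$,
\begin{equation}\label{eq:key}
\TV(\mu_{VX^{(n)}},\nu_{R_n,V_J})\le C\sqrt{k/n}+Ce^{4L(V_J)}Q(V_{J^c}).
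\end{equation}
For $U\in\VV_{k,\ell}$ we have $\cD(UY_A)=\cD(Y_{UA})$, $L(UV_J)\le L(V_J)$ and $\sum_j|Uv_j|^2=\ell$. Applying \eqref{eq:key} to $UV$ and using \eqref{eq:elem}, we therefore get
\begin{equation}\label{eq:keysliced}
d_\ell(\mu_{VX^{(n)}},\nu_{R_n,V_J})\le C\sqrt{\ell/n}+Ce^{4L(V_J)}\,\ell\max_{j\notin J}|v_j|^2.
\end{equation}
We now estimate these error terms for random matrices. Call a random $k\times n$ matrix $A$ \emph{invariant} if $AO$ has the same law as $A$ for every orthogonal $O$. For $V=V_{n,k}$, the matrix $V_{[m]^c}$ is invariant conditionally on $V_{[m]}$.

\begin{lemma}\label{lem:inv}
If $k<n$ and $A$ is an invariant $k\times n$ matrix with $\|A\|_\op\le1$, then
\[
\EE Q(A)^2\le C\Big(\frac{k^4}{n^3}+\frac{k^2}{n^2}\Big)\qquad\text{and}\qquad\EE\max_j|a_j|^2\le C\,\frac{k+\log n}n.
\]
\end{lemma}

\begin{proof}
By polar decomposition, $A$ has the law of $MV_{n,k}$, where $M=(AA^T)^{1/2}$ and $V_{n,k}$ is independent of $M$. So we may assume that $A=V=V_{n,k}$. Put $P=V^TV$. The entry $P_{11}=|v_1|^2$ is beta distributed with parameters $k/2$ and $(n-k)/2$, whence $\EE P_{11}^i\le(7k/n)^i$ for $i\le4$. Given $P_{11}$, the vector $(P_{1j})_{j\ge2}$ is rotation invariant with squared length $P_{11}-P_{11}^2$. Thus
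\[
\EE Q(V)^2\le n\Big(\EE P_{11}^4+\frac3{n+1}\EE P_{11}^2\Big),
\]
which gives the first bound. Since $\PP(|v_j|^2\le2k/n)\ge1/2$, Proposition \ref{prop:conc} yields $\PP(\max_j|v_j|>\sqrt{2k/n}+r)\le2ne^{-c_0nr^2}$. Taking $r^2=2\log n/(c_0n)$ gives the second.
\end{proof}

We treat part (i) of Theorems \ref{thm:TV} and \ref{thm:sliced} together. In the first case let $d:=\TV$ and $\varrho(A):=Q(A)$. In the second let $d:=d_\ell$ and $\varrho(A):=\ell\max_j|a_j|^2$. Until the end of that proof we assume the respective growth condition on $k=k_n$ and write $V=V_{n,k_n}$. In both cases, \eqref{eq:key} or \eqref{eq:keysliced} gives
\begin{equation}\label{eq:both}
d(\mu_{VX^{(n)}},\nu_{R_n,V_J})\le o(1)+Ce^{4L(V_J)}\varrho(V_{J^c}),
\end{equation}
and for every fixed $m\ge0$, Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:cond}
\EE\big[\varrho(V_{[m]^c})\mid V_{[m]}\big]\le o(1).
\end{equation}
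Both $o(1)$ terms are deterministic. The next lemma says that, on the exponential scale, only boundedly many columns matter.

\begin{lemma}\label{lem:local}
For all $s_0,\theta>0$ there is $m\in\NN$ such that, for large $n$,
\[
\PP\big(\varrho(V_{J^c})>\theta\text{ for all $J\subseteq[n]$ with }|J|=m\big)\le2e^{-ns_0}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, the set $\{\varrho\le\theta/4\}$ has measure at least $1/2$ for large $n$. Put $r:=\sqrt{s_0/c_0}$. By Proposition \ref{prop:conc}, with probability at least $1-2e^{-ns_0}$ we can write $V=V_0+H$ with $V_0\in\VV_{n,k}$, $\varrho(V_0)\le\theta/4$ and $\|H\|_\HS\le r$. Let $J$ index the $m$ longest columns of $H$. The other columns of $H$ have length at most $r/\sqrt m$. In the second case it follows that $\varrho(V_{J^c})^{1/2}\le\sqrt\theta/2+r\sqrt{\ell/m}$.

In the first case consider $\Delta:=V^TV-V_0^TV_0=H^TV+V_0^TH$. We have $\|\Delta\|_\HS\le2r$, and $|\Delta_{ij}|\le2r/\sqrt m$ for $i,j\notin J$. Hence $\sum_{i,j\notin J}\Delta_{ij}^4\le16r^4/m$, and the triangle inequality for $\|\cdot\|_4$ gives $\varrho(V_{J^c})^{1/2}\le\sqrt\theta/2+2rm^{-1/4}$. In either case, $\varrho(V_{J^c})\le\theta$ once $m$ is large enough.
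\end{proof}

\begin{lemma}\label{lem:block}
Fix $m\in\NN$ and $\eps,\delta,s_0>0$. For large $n$, all $s\in[0,s_0]$ and all $A\in\RR^{k\times m}$ with $L(A)\le s_0$,
\[
\PP(L(V_{[m]})>s)\le e^{-n(s-\delta)}\qquad\text{and}\qquad\PP(\|V_{[m]}-A\|_\HS<\eps)\ge e^{-n(L(A)+\delta)}.
\]
\end{lemma}

\begin{proof}
Put $n':=n-k-m-1\sim n$. For $t\in(0,1)$ we have $L(tA)\le tL(A)$, so $\int e^{-tn'L}\le t^{-km}\int e^{-n'L}$. By Proposition \ref{prop:dens} and Markov's inequality,
\[
\PP(L(V_{[m]})>s)\le t^{-km}e^{-(1-t)n's}.
\]
Since $k=o(n)$, the first bound follows on choosing $t$ with $ts_0<\delta/2$.

For the second, take $\eps'\le\eps$ as in \eqref{eq:contL} for the parameters $s_0$ and $\delta/2$. If $\|H\|_\HS<\eps'$, the density of $V_{[m]}$ at $A+H$ is at least $e^{-n(L(A)+\delta/2)}$ times its density at $H$. Finally, $\PP(\|V_{[m]}\|_\HS<\eps')\to1$ because $\EE\|V_{[m]}\|_\HS^2=km/n\to0$.
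\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:TV}(i) and \ref{thm:sliced}(i)]
Fix $\eps,s_0>0$ and $\delta\in(0,1)$, and write $I_n=I_{k_n,R_n}$.

\emph{Upper bound.} Choose $\theta$ with $Ce^{4s_0}\theta<\eps/2$, where $C$ is the constant in \eqref{eq:both}, and take $m$ from Lemma \ref{lem:local}. Let $s\le s_0$. Suppose that some $J$ of size $m$ satisfies $\varrho(V_{J^c})\le\theta$ and $L(V_J)\le s$. Then $I_n(\nu_{R_n,V_J})\le s$, and for large $n$ \eqref{eq:both} gives $d(\mu_{VX^{(n)}},\nu_{R_n,V_J})<\eps$. The columns of $V$ are exchangeable, so Lemmas \ref{lem:local} and \ref{lem:block} yield, for large $n$,
\[
\PP\big(d(\mu_{VX^{(n)}},\{I_n\le s\})\ge\eps\big)\le2e^{-ns_0}+n^me^{-n(s-\delta/2)}\le e^{-n(s-\delta)}.
\]

\emph{Lower bound.} Let $I_n(\nu)\le s_0$. Choose $A$ with $\nu=\nu_{R_n,A}$ and $L(A)\le I_n(\nu)+\delta/3\le s_0+1$. Adding or discarding zero columns, we may assume that $A$ has infinitely many columns, ordered by decreasing length. By Lemma \ref{lem:trunc}(a), \eqref{eq:elem} and \eqref{eq:longest}, there is $m$, depending only on $p,s_0,\eps$, such that $\TV(\nu,\nu_{R_n,A_{[m]}})<\eps/3$. By \eqref{eq:contL} and Lemma \ref{lem:trunc}(b), there is $\eps'>0$, depending only on the same parameters, such that on the event $E:=\{\|V_{[m]}-A_{[m]}\|_\HS<\eps'\}$,
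\[
L(V_{[m]})\le s_0+2\qquad\text{and}\qquad\TV(\nu_{R_n,A_{[m]}},\nu_{R_n,V_{[m]}})<\eps/3.
\]
For large $n$, \eqref{eq:both}, \eqref{eq:cond} and Markov's inequality show that $d(\mu_{VX^{(n)}},\nu_{R_n,V_{[m]}})<\eps/3$ with conditional probability at least $1/2$ given $E$. Hence, by Lemma \ref{lem:block},
\[
\PP\big(d(\mu_{VX^{(n)}},\nu)<\eps\big)\ge\tfrac12\PP(E)\ge\tfrac12e^{-n(L(A)+\delta/3)}\ge e^{-n(I_n(\nu)+\delta)}.
\]
None of the thresholds for $n$ depends on $\nu$ or $s$.
\end{proof}

We turn to the necessity of the growth conditions. Put $\zeta:=Z/\sigma$ and $\kappa_4:=\EE\zeta_1^4-3$. The quantity
\[
\EE\zeta_1^4=\frac{\Gamma(5/p)\Gamma(1/p)}{\Gamma(3/p)^2}=\prod_{i\ge0}\Big(1-\frac4{(ip+3)^2}\Big)^{-1}
\]
is strictly decreasing in $p$ and equals $3$ at $p=2$, so $\kappa_4\ne0$. For $w\in\RR^n$,
\begin{equation}\label{eq:fourth}
\EE\langle w,\zeta\rangle^4=3|w|^4+\kappa_4\|w\|_4^4.
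\end{equation}
Let $\mathcal H_i(\RR^k)$ be the $i$-th Wiener chaos, that is, the span of the Hermite products $\mathrm{He}_\alpha(y)=\prod_j\mathrm{He}_{\alpha_j}(y_j)$ of degree $i$.

\begin{lemma}\label{lem:chaos}
Let $F\in\mathcal H_i(\RR^k)$ with $1\le i\le4$, and let $V\in\VV_{n,k}$. Then $\mathrm{Var}\,F(V\zeta)\le C\,\EE F(N_k)^2$. If $i\le3$, then also $\EE F(V\zeta)=0$.
\end{lemma}

\begin{proof}
The function $F\circ V$ belongs to $\mathcal H_i(\RR^n)$. It therefore equals $\sum_\alpha c_\alpha\mathrm{He}_\alpha$ with $\sum_\alpha\alpha!\,c_\alpha^2=\EE F(N_k)^2$. The variables $\mathrm{He}_j(\zeta_1)$, $j=1,2,3$, are centred, which gives the statement on the mean. Suppose that $\alpha_j\ge1$ and $\beta_j=0$ for some $j$. Then $\mathrm{He}_\alpha(\zeta)$ and $\mathrm{He}_\beta(\zeta)$ are uncorrelated: if $\alpha_j\le3$ there is an independent centred factor, and if $\alpha_j=4$ the two variables are independent. At most three multi-indices of degree $i$ share a support, and all variances are bounded by $C$. The variance bound follows.
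\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:TV}(ii) and \ref{thm:sliced}(ii)]
Let $d=\LP$ or $d=d_\ell$, respectively. This suffices, since a uniform LDP in $\TV$ implies one in $\LP$. We shall find $\eps,c>0$ such that, for infinitely many $n$ and all $V$ in a set of measure at least $1/2$, a uniform $V'\in\VV_{n,k_n}$ satisfies
\begin{equation}\label{eq:sep}
\PP\big(d(\mu_{VX^{(n)}},\mu_{V'X^{(n)}})<2\eps\big)\le2e^{-cn}.
\end{equation}
This rules out a uniform LDP with any rate functions $I_n$. Indeed, take $\delta=c/4$ and $s=s_0=2\delta$. By \eqref{U}, for all $V$ outside a set of measure at most $e^{-\delta n}$ there is $\nu$ with $I_n(\nu)\le2\delta$ and $d(\mu_{VX^{(n)}},\nu)<\eps$. For such $V$, \eqref{L} bounds the probability in \eqref{eq:sep} from below by $e^{-3cn/4}$, which is a contradiction for large $n$.

\emph{The case $d=\LP$.} We work along a subsequence with $k_n\ge an^{3/4}$, $a>0$, and let constants depend on $a$. Deleting coordinates does not increase $\LP$. We may thus keep only the first $k:=\lceil an^{3/4}\rceil$ rows of $V$ and $V'$.

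Each $|v_j|^2$ is a ratio of chi-square variables with $k$ and $n$ degrees of freedom. By Chernoff's bound, a union bound and Lemma \ref{lem:inv}, for large $n$ a set of $V$ of measure at least $1/2$ satisfies
\begin{equation}\label{eq:typV}
\frac k{2n}\le|v_j|^2\le\frac{2k}n\quad(j\le n),\qquad Q(V)\le C.
\end{equation}
For such $V$ we have $\|V^TV\|_4^4\ge\sum_j|v_j|^8\ge b:=a^4/16$. The map $V'\mapsto\|V^TV'\|_4$ is $1$-Lipschitz for $\|\cdot\|_\HS$, and
\[
\EE\|V^TV'\|_4^4=\frac3{n+2}\sum_j|v_j|^4\le\frac{6k^2}{n^2}\longrightarrow0.
\]
By Proposition \ref{prop:conc}, outside an event of probability at most $2e^{-cn}$,
\begin{equation}\label{eq:typV'}
\|V^TV'\|_4^4\le b/2.
\end{equation}
It remains to show that $\LP(\mu_{VX^{(n)}},\mu_{V'X^{(n)}})$ is bounded away from zero, for large $n$, over all pairs satisfying \eqref{eq:typV} and \eqref{eq:typV'}.

Suppose instead that it tends to zero along a sequence of such deterministic pairs. By Lemma \ref{lem:radial} and Strassen's theorem, we can couple two copies $(R_n,\zeta)$ and $(R_n',\zeta')$ of the independent pair so that $|R_nY-R_n'Y'|\to0$ in probability, where $Y:=V\zeta$ and $Y':=V'\zeta'$. Put $\Lambda:=R_n'/R_n$. As $R_n$ has a positive limit,
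\begin{equation}\label{eq:couple}
|\Lambda Y'-Y|\to0\quad\text{in probability}.
\end{equation}
Lemma \ref{lem:chaos}, applied to $|y|^2-k$, shows that $|Y|$ and $|Y'|$ equal $\sqrt k+O_\PP(1)$. Therefore $\Lambda=1+O_\PP(k^{-1/2})$.

Consider the polynomial
\[
\Phi(y):=\sum_j\big(\langle v_j,y\rangle^4-6|v_j|^2\langle v_j,y\rangle^2+3|v_j|^4\big)\in\mathcal H_4(\RR^k),\qquad\EE\Phi(N_k)^2=24\,Q(V)^2\le C.
\]
By \eqref{eq:fourth}, $\EE\Phi(Y)=\kappa_4\|V^TV\|_4^4$ and $\EE\Phi(Y')=\kappa_4\|V^TV'\|_4^4$. These means are bounded and differ by at least $|\kappa_4|b/2$. By Lemma \ref{lem:chaos}, $\Phi(Y)$ and $\Phi(Y')$ are bounded in $L^2$. We thus reach a contradiction once we show that $\Phi(Y)-\Phi(Y')\to0$ in probability.

For $1\le i\le4$, the entries of $\nabla^i\Phi$ lie in $\mathcal H_{4-i}(\RR^k)$, and $\EE\|\nabla^i\Phi(N_k)\|_\HS^2\le24\,\EE\Phi(N_k)^2$. Lemma \ref{lem:chaos} gives $\EE\|\nabla^i\Phi(Y)\|_\HS^2\le C$. By Taylor's formula and \eqref{eq:couple}, $\Phi(\Lambda Y')-\Phi(Y)\to0$ in probability. Next,
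\[
\Phi(\Lambda Y')-\Phi(Y')=(\Lambda^4-1)\Phi(Y')+6\Lambda^2(\Lambda^2-1)\Phi_2(Y')+3(\Lambda^2-1)^2\sum_j|v_j|^4,
\]
where $\Phi_2(y):=\sum_j|v_j|^2(\langle v_j,y\rangle^2-|v_j|^2)\in\mathcal H_2(\RR^k)$. By \eqref{eq:typV},
\[
\EE\Phi_2(N_k)^2=2\Big\|\sum_j|v_j|^2v_jv_j^T\Big\|_\HS^2\le\frac{8k^3}{n^2}\qquad\text{and}\qquad\sum_j|v_j|^4\le\frac{2k^2}n.
\]
Using Lemma \ref{lem:chaos} once more, we see that the three terms are $O_\PP(k^{-1/2})$, $O_\PP(k/n)$ and $O_\PP(k/n)$. All tend to zero, which proves \eqref{eq:sep}.

\emph{The case $d=d_\ell$.} We work along a subsequence with $k_n\ge an$, $a>0$. Fix $V$ with $|v_1|^2\ge a/2$; the measure of such $V$ tends to one. Put $u:=v_1/|v_1|$, $w:=V^Tu$ and $w':=V'^Tu$. These are unit vectors, and $\|w\|_4^4\ge w_1^4\ge a^2/4$. Since $w'$ is uniform on the sphere, $\EE\|w'\|_4^4=3/(n+2)$. By Proposition \ref{prop:conc}, $\|w'\|_4^4\le a^2/8$ outside an event of probability at most $2e^{-cn}$.

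Suppose that $d_\ell(\mu_{VX^{(n)}},\mu_{V'X^{(n)}})\to0$ along a sequence of such pairs. By Lemma \ref{lem:radial} with $k=1$, $\TV(R_n\langle w,\zeta\rangle,R_n\langle w',\zeta\rangle)\to0$. As $R_n$ tends to a positive constant, there is a coupling with $\langle w,\zeta\rangle-\langle w',\zeta'\rangle\to0$ in probability. The eighth moments of both variables are bounded, so the difference of their fourth moments tends to zero. By \eqref{eq:fourth}, however, its absolute value is at least $|\kappa_4|a^2/8$. This contradiction proves \eqref{eq:sep}.
\end{proof}

The two remaining results need compactness in fixed dimension.

\begin{lemma}\label{lem:compact}
Fix $k\in\NN$, $\lambda\in[0,1)$, $s\ge0$ and a random variable $R>0$. The set
\[
\mathcal K_s:=\{\nu_{R,A}:A\in\cA_k,\ L_\lambda(A)\le s\}
\]
is compact in $\TV$ and equals $\{I_{k,R}^\lambda\le s\}$. If $R_n\to R$ in distribution, then $\TV(\nu_{R_n,A},\nu_{R,A})\to0$ uniformly over $A\in\cA_k$ with $L_\lambda(A)\le s$.
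\end{lemma}

\begin{proof}
Let $A^{(i)}\in\cA_k$ satisfy $\limsup_iL_\lambda(A^{(i)})\le s$, with infinitely many columns ordered by decreasing length. Since $k$ is fixed, $L$ is bounded on the level sets of $L_\lambda$. Along a subsequence, $A^{(i)}$ converges columnwise to some $A\in\cA_k$. As $L_\lambda$ is a continuous increasing function of $AA^T$, we have $L_\lambda(A)=\sup_mL_\lambda(A_{[m]})\le s$. By Lemma \ref{lem:trunc} and \eqref{eq:longest}, $\limsup_i\TV(Y_{A^{(i)}},Y_A)\le C'/m$ for every $m$, with $C'$ independent of $m$. Hence $\TV(Y_{A^{(i)}},Y_A)\to0$. This proves compactness, and shows that the infimum defining $I^\lambda_{k,R}$ is attained when it is finite.

By the same subsequence argument, it suffices to prove the last claim for a single $A$. The vector $Y_A$ has a density, so $r\mapsto\cD(rY_A)$ is continuous in $\TV$ on $(0,\infty)$. Now use a coupling with $R_n\to R$ almost surely and dominated convergence.
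\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
By Lemma \ref{lem:compact} with $\lambda=0$, the level sets of $I_{k,R_n}$ and $I_{k,R}$ at height $s$ consist of the measures $\nu_{R_n,A}$ and $\nu_{R,A}$, respectively, with $L(A)\le s$. The distance between corresponding measures tends to zero uniformly for $L(A)\le s_0$. So the bounds \eqref{L} and \eqref{U} of Theorem \ref{thm:TV}(i) also hold with $I_{k,R}$. Since this function has compact level sets, they are equivalent to the stated LDP.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
The level sets are compact by Lemma \ref{lem:compact}. Write $V=V_{n,k_n}$ and, for fixed $m$, $B_n:=V_{[m]}^TV_{[m]}$. By Proposition \ref{prop:dens}, the density of $B_n$ on the bounded set $\{0\prec B\prec\Id\}$ is proportional to
\[
\exp\Big((1+o(1))\,n\Big[\frac\lambda2\log\det B+\frac{1-\lambda}2\log\det(\Id-B)\Big]\Big),
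\]
with $o(1)$ uniform in $B$. Since $h_\lambda\ge0$ and $h_\lambda(\lambda)=0$, Laplace's method shows that $B_n$ satisfies an LDP with speed $n$ and rate function $\tr h_\lambda(B)$.

\emph{Upper bound.} Let $0<s<\inf_{\overline{\mathcal E}}I^\lambda_{\ell,R}$. The compact set $\mathcal K_s\subseteq\cM_1(\RR^\ell)$ has distance at least some $\eps>0$ from $\overline{\mathcal E}$. Let $s'$ be an upper bound for $L$ on $\{A\in\cA_\ell:L_\lambda(A)\le s\}$, and choose $m$ with $Ce^{4s'}\ell^2/m<\eps/2$, where $C$ is the constant in \eqref{eq:key}.

Suppose that $\tr h_\lambda(V_J^TV_J)\le s$ for all $J$ of size $m$. Take any $U\in\VV_{k_n,\ell}$, and let $J$ index the $m$ longest columns of $UV$. Since $(UV_J)^TUV_J\preceq V_J^TV_J$, we have $L_\lambda(UV_J)\le s$. By \eqref{eq:longest}, $Q(UV_{J^c})\le\ell^2/m$. Applying \eqref{eq:key} to $UV$, and then Lemma \ref{lem:compact}, we get $\TV(\mu_{UVX^{(n)}},\nu_{R,UV_J})<\eps$ for large $n$, uniformly in $U$ and $V$. Hence $\mu_{UVX^{(n)}}\notin\mathcal E$ for all $U$. It follows that
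\[
P_n(\mathcal E)\le n^m\,\PP(\tr h_\lambda(B_n)>s)\le e^{-ns+o(n)}.
\]

\emph{Lower bound.} Let $\nu_{R,A}\in\mathcal E^\circ$ with $L_\lambda(A)<\infty$. By Lemma \ref{lem:trunc}(a), we may assume that $A$ has a finite number $m$ of columns, since truncation does not increase $L_\lambda$. The open set $\{B:A^TA\prec B\prec\Id\}$ has in its closure the matrix $B_0:=\max\{A^TA,\lambda\}$, defined by functional calculus, and $\tr h_\lambda(B_0)=L_\lambda(A)$. Thus the event $E:=\{A^TA\prec B_n\prec\Id\}$ has probability at least $e^{-nL_\lambda(A)-o(n)}$.

On $E$ put $U_0:=AB_n^{-1}V_{[m]}^T$. Then $U_0V_{[m]}=A$ and $U_0U_0^T=AB_n^{-1}A^T\prec\Id$. For $k_n\ge m+\ell$, choose $U_1\in\VV_{k_n,\ell}$ with $U_1V_{[m]}=0$ as a measurable function of $V_{[m]}$. The matrix
\[
U:=U_0+(\Id-U_0U_0^T)^{1/2}U_1
\]
belongs to $\VV_{k_n,\ell}$, depends only on $V_{[m]}$, and satisfies $UV_{[m]}=A$. Given $V_{[m]}$, the $\ell\times(n-m)$ matrix $UV_{[m]^c}$ is invariant. So Lemma \ref{lem:inv} gives $\EE[Q(UV_{[m]^c})^2\mid V_{[m]}]=O(n^{-2})$ on $E$. By \eqref{eq:key} and Lemma \ref{lem:compact}, $\TV(\mu_{UVX^{(n)}},\nu_{R,A})\to0$ in probability conditionally on $E$. Therefore $P_n(\mathcal E)\ge\frac12\PP(E)$ for large $n$. Taking the infimum over $A$ completes the proof.
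\end{proof}

\end{document}
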